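# A CONVERSE TO HESSIAN COMPARISON AND TIGHT QUERY BOUNDS FOR FRÉCHET REGRESSION ABOVE A CRITICAL NEGATIVE WEIGHT

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A Fréchet regression fit minimizes an affine combination of $m$ squared geodesic distances. On manifolds of bounded curvature, current algorithms guarantee only approximate stationarity, at the rates known for arbitrary nonconvex finite sums. We show that, above an explicit critical value of the total negative weight, curvature bounds alone permit nothing better. The main tool is a local converse to the Hessian comparison theorem. Any finite family of functions with small gradients, and with Hessians strictly inside the comparison range, coincides on a ball of fixed radius, up to constants, with squared distances of one manifold obeying the curvature bounds. Above the critical weight, every smooth coercive finite sum therefore occurs, after rescaling, in a Fréchet objective with no additional stationary points in the search ball. When the metric is accessed through geodesic queries, finding an $\varepsilon$-stationary point then has randomized complexity of exact order $\min\{\sqrt m,\varepsilon^{-1}\}\varepsilon^{-2}$, for large $m$ and small $\varepsilon$. Below the critical weight, the fit is unique and $O(m\log(1/\varepsilon))$ queries suffice, under a radius condition that is automatic on Hadamard manifolds and for sufficiently concentrated responses. The lower bounds are worst-case over dimensions and metrics, with no uniform bound on derivatives of the curvature.

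## 1 INTRODUCTION

Fréchet regression predicts a manifold-valued response by minimizing $f(y)=\sum_i w_i d^2(y,z_i)$. The weights sum to one, and some become negative under extrapolation (Petersen & Müller, 2019). For positive weights and localized responses, the minimizer is unique (Karcher, 1977; Kendall, 1990; Afsari, 2011). For signed weights, Sander (2016) and Dyer et al. (2016) give sufficient conditions for uniqueness. If the responses lie in a ball of small radius $r$, the condition of Dyer et al. allows a total negative weight of order $r^{-2/3}$.

Recent algorithms operate well beyond this range. FRIDA (Zhou & Uribe, 2026) and its variance-reduced version VERI-FRIDA (Anonymous, 2027) allow negative weight of order $r^{-1}$ under two-sided curvature bounds. With the PAGE estimator, VERI-FRIDA reaches gradient norm $\varepsilon$ after $O(m+\sqrt m\,\varepsilon^{-2})$ gradient evaluations, not counting inner solves. This is the rate for general smooth finite sums (Zhou et al., 2019; Li et al., 2021). Yet squared distances are very special functions, and the reported experiments converge much faster. Does this structure guarantee a better rate, or a global minimizer?

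Existing lower bounds do not answer the question. Euclidean bounds (Carmon et al., 2020; Arjevani et al., 2023; Peng et al., 2026) and Riemannian bounds (Hamilton & Moitra, 2021; Criscitiello & Boumal, 2022) choose the objective freely. Here every component must come from a solution of the eikonal equation, for a single metric whose curvature is bounded independently of $m$ and $\varepsilon$. The hard instance must also fit inside a fixed ball.

We resolve the first difficulty by placing a thin *lens* between each response and the region of interest. A lens is a localized change of the metric that reshapes the distance from that response. Our contributions are as follows.

- **A converse to Hessian comparison.** Functions with small gradients and Hessians strictly inside the comparison range are realized exactly by squared distances. The realization holds on a ball whose radius is independent of the dimension and of the number of functions (Theorem 3.1).
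- **Universality above a critical weight.** Above an explicit threshold, Fréchet objectives satisfying the assumptions of VERI-FRIDA reproduce every smooth coercive finite sum, up to scaling (Theorem 3.2). Below it, under a radius condition, there is exactly one stationary point (Theorem 3.3).
- **Tight complexity.** Above the threshold, stationarity costs order $\min\{\sqrt m,\varepsilon^{-1}\}\varepsilon^{-2}$ geodesic queries for large $m$ and small $\varepsilon$ (Theorem 3.3). Locating a global minimizer costs exponentially many queries in the dimension (Corollary 3.4).

The lower bounds concern algorithms that must work for every metric with the given curvature bounds. They do not apply to one fixed, known manifold such as $\mathrm{SO}(3)$.

## 2 PROBLEM FORMULATION AND GEOMETRIC SETTING

Given responses $z_1,\dots,z_m$ on a Riemannian manifold $\mathcal M$, we consider
$$\min_{y\in\mathcal M_{\rm ex}}f(y),\qquad f(y)=\sum_{i=1}^m w_i\,d^2(y,z_i),\qquad \sum_i w_i=1,\qquad \mathcal M_{\rm ex}=\overline B_R(c).\tag{1}$$
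Let $W_\pm=\sum_i\max\{\pm w_i,0\}$ and $W=W_++W_-=1+2W_-$. Every nonuniform weight vector arises in global Fréchet regression: take the scalar predictors $mw_i-1$, and take their empirical variance as the query.

**Assumption 2.1** *The manifold is smooth, connected and complete, and $-\Lambda_-\le\sec\le\Lambda_+$ with $\Lambda_\pm\ge0$. Its injectivity radius is at least $\pi/\sqrt{\Lambda_+}\in(0,\infty]$. The responses lie in $\overline B_r(c)$, and $\sqrt{\Lambda_+}(R+r)<\pi/2$.*

**Assumption 2.2** *The weights satisfy $W_->0$ and $Wr<R$.*

These imply Assumptions 2.1 and 2.2 of Anonymous (2027), so our hard instances lie within the scope of that paper. We fix the *parameters* $\Lambda_\pm,r,R,W_-$. Constants may depend on them, but never on $m$, $\varepsilon$ or the dimension.

Let $\mathrm{sn}_\kappa$ solve $s''+\kappa s=0$ with $s(0)=0$ and $s'(0)=1$. Put $\mathrm{ct}_\kappa=\mathrm{sn}_\kappa'/\mathrm{sn}_\kappa$ and $a_\kappa(t)=t\,\mathrm{ct}_\kappa(t)$. We abbreviate $a_+=a_{\Lambda_+}$ and $a_-=a_{-\Lambda_-}$. On $\mathcal M_{\rm ex}$, Hessian comparison (Petersen, 2006) reads
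$$2a_+(d(y,z_i))\,I\preceq\operatorname{Hess}d^2(\cdot,z_i)(y)\preceq2a_-(d(y,z_i))\,I.\tag{2}$$

Let $t=d(c,y)$, let $n_y$ be the outward unit radial vector (any unit vector if $y=c$), and set $\varrho_i=-\langle\operatorname{Log}_yz_i,n_y\rangle$. Convexity of $d(c,\cdot)$ and the triangle inequality give the known radial bounds (Dyer et al., 2016; Anonymous, 2027, Lemma B.4)
$$t-r\le\varrho_i\le t+r,\qquad\langle\operatorname{grad}f(y),n_y\rangle=2\sum_iw_i\varrho_i\ge2(t-Wr).\tag{3}$$
In particular, all minimizers of (1) are interior and stationary.

**Geodesic queries.** An algorithm knows the parameters, the underlying smooth manifold, the center, the responses and the weights. It learns about the metric through two kinds of query.

1. For a point and a direction, it receives the corresponding geodesic of length $2R$.
2. For two points, it receives their minimizing geodesic, or is told that their distance exceeds $2R$.

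Each geodesic comes with the germ of the metric along it. One query therefore evaluates an exponential map, logarithm, distance or parallel transport, together with all its derivatives. An implicit method pays for the geodesics used in its inner iterations.

Let $\mathrm{Comp}(m,\varepsilon)$ be the smallest query budget with which a randomized algorithm returns $y\in\mathcal M_{\rm ex}$ satisfying $\|\operatorname{grad}f(y)\|\le\varepsilon$ with probability at least $2/3$. The guarantee must hold on every instance with $m$ responses, in every dimension.

## 3 LENSES AND MAIN RESULTS

**LENS DESIGN:** In polar coordinates about a response, a space form has metric $dt^2+s(t)^2d\theta^2$. We want the distance to equal $t$ near the response and $t+\sigma(t,\theta)$ in the region of interest. Let $\omega(t)$ increase from zero to one, and set
$$S=t+\omega\sigma,\qquad g=(1+\omega'\sigma)^2dt^2+s^2d\theta^2.\tag{4}$$
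The eikonal equation $\|\operatorname{grad}S\|_g=1$ becomes a first-order equation for $\sigma$. The metric contains $\sigma$ but none of its derivatives. Its curvature is therefore controlled by two derivatives of the prescribed function. This matters because hard instances have large third derivatives.

**Theorem 3.1 (Converse to Hessian comparison)** *Let $D>0$, $\sqrt{\Lambda_+}D<\pi/2$ and $a_+(D)<\delta\le\zeta<a_-(D)$. There is $\rho>0$, depending only on these numbers, with the following property. Let $n\ge2$, and let $u_1,\dots,u_m\in C^\infty(\mathbb R^n)$ satisfy*
$$u_i(0)=0,\qquad|\nabla u_i(0)|\le\rho,\qquad2\delta I\preceq\nabla^2u_i\preceq2\zeta I.$$
*Then there is a complete manifold $\mathcal M$ of dimension $n+m$, with the curvature and injectivity bounds of Assumption 2.1, together with points $o,z_1,\dots,z_m$ and a linear isometric inclusion $\mathbb R^n\subset T_o\mathcal M$, such that*
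$$d^2(\operatorname{Exp}_ox,z_i)=D^2+u_i(x)\qquad(|x|\le\rho,\ 1\le i\le m).$$

By (2), the range $(a_+(D),a_-(D))$ cannot be replaced by a larger open interval.

**THE CRITICAL WEIGHT:** Define
$$\Theta=\mathrm{ct}_{\Lambda_+}(2W_-r)-\mathrm{ct}_{-\Lambda_-}(2W_+r)=\frac{W_+a_+(2W_-r)-W_-a_-(2W_+r)}{2W_+W_-r}.\tag{5}$$
Since $\mathrm{ct}_\kappa'=-\mathrm{sn}_\kappa^{-2}$, this quantity decreases strictly with $W_-$. We call its zero the critical weight. If $\Lambda_++\Lambda_->0$, the expansion $\mathrm{ct}_\kappa(t)=1/t-\kappa t/3+O(t^3)$ gives
$$W_-^{\rm crit}\sim\left(\frac{3}{4(\Lambda_++\Lambda_-)r^2}\right)^{1/3}\qquad(r\to0).$$
For fixed $R$ and small $r$, most of the range allowed by Assumption 2.2 is thus supercritical, meaning that $\Theta<0$.

Call $F_1,\dots,F_k\in C^\infty(\mathbb R^n)$ *$L$-admissible* if $F_i(0)=0$, $|\nabla F_i(0)|\le1$ and $\|\nabla^2F_i\|\le L$. Call the family *coercive* if its average $F$ satisfies $\langle\nabla F(x),x\rangle\ge|x|^2/2-1$.

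**Theorem 3.2 (Universality)** *Let $\Theta<0$ and $L>0$. There are $\alpha,\rho,C>0$, depending only on the parameters and $L$, with the following property. For all $n,k\ge1$ and every coercive $L$-admissible family, there is an instance satisfying Assumptions 2.1 and 2.2, with $m=2k+1$, and a chart $y=(x,\tau,e)\in\mathbb R^n\times\mathbb R\times\mathbb R^k$ covering $\mathcal M_{\rm ex}$, such that:*

*(i) $f(\rho x,0,0)=f(0)+\alpha\rho^2F(x)$ for $|x|\le2$.*

*(ii) The stationary points of $f$ in $\mathcal M_{\rm ex}$ are exactly the points $(\rho x,0,0)$ with $\nabla F(x)=0$.*

*(iii) If $y=(x,\tau,e)\in\mathcal M_{\rm ex}$ and $\|\operatorname{grad}f(y)\|\le1/C$, then $|x|\le2\rho$ and*
$$|\nabla F(x/\rho)|+|\tau|+|e|\le C\|\operatorname{grad}f(y)\|.$$

**COMPLEXITY GUARANTEES:** Theorem 3.2 does not by itself transfer Euclidean lower bounds. A geodesic query inspects the components along whole curves. Moreover, at unit smoothness and unit objective gap, the tight finite-sum construction of Peng et al. (2026) extends to distance of order $m^{1/4}$. We keep their idea of spreading each hidden direction over all components. Our chain, however, undoes each long move once it has been made and retains only a short record of it. It therefore fits in a fixed ball.

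**Theorem 3.3 (Query complexity)** *Fix parameters satisfying Assumptions 2.1 and 2.2.*

*(i) Suppose $\Theta>0$ and $2W_+r\sqrt{\Lambda_+}\le\pi/4$. Then every instance has exactly one stationary point in $\mathcal M_{\rm ex}$, and it is the minimizer of (1). For $\varepsilon\le1/2$, gradient descent comes within distance $\varepsilon$ of it using $O(m\log(1/\varepsilon))$ queries.*

*(ii) Suppose $\Theta<0$. There is $C$ such that, for all $m\ge C$ and $0<\varepsilon\le1/C$,*
$$\frac1C\,\frac{\min\{\sqrt m,\varepsilon^{-1}\}}{\varepsilon^2}\le\mathrm{Comp}(m,\varepsilon)\le C\,\frac{\min\{\sqrt m,\varepsilon^{-1}\}}{\varepsilon^2}.$$
*The lower bound holds in a dimension polynomial in $1/\varepsilon$.*

The radius condition in (i) holds throughout the subcritical range if $\Lambda_+=0$ or if $r$ is small enough. In these cases the threshold (5) is exact. The upper bound in (ii) is the known PAGE rate. We include its proof to verify feasibility and to show that no derivative of the curvature enters.

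**Corollary 3.4 (Global minimization)** *Let $\Theta<0$ and $m=3$.*

*(i) For every nonempty compact subset $Z$ of the unit ball of $\mathbb R^n$, some instance has minimizer set $\rho Z\times\{(0,0)\}$ in the chart of Theorem 3.2.*

*(ii) There is $C$ such that, in dimension $N\ge C$, coming within distance $1/C$ of a minimizer with probability $2/3$ requires at least $e^{N/C}$ queries in the worst case.*

Part (i) includes Hadamard manifolds. It conflicts with the unrestricted uniqueness stated in Theorem 6 of the preprint of Hüning & Wallner (2017). The argument given there applies a lower Hessian bound to the negatively weighted terms as well as the positive ones.

## 4 CONCLUSION

Above the critical weight, squared distances under sectional curvature bounds are as hard to optimize as general smooth finite sums on a ball. In particular, the order $\sqrt m\,\varepsilon^{-2}$ reached by variance reduction cannot be improved for large $m\le\varepsilon^{-2}$, by explicit or implicit methods, with constants depending only on the parameters. A faster guarantee must use a subcritical weight or further information about the manifold.

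Our hard metrics are smooth, but the derivatives of their curvature are not bounded uniformly in $\varepsilon$. Nor do we bound the constant $L_{\log}$ that appears in the analysis of VERI-FRIDA. We have not determined the complexity under such bounds, in fixed dimension, at $\Theta=0$, or when $\Theta>0$ and the radius condition fails.

## ORGANIZATION OF THE APPENDIX

- Appendix A constructs the lenses and proves Theorem 3.1.
- Appendix B proves Theorem 3.2.
- Appendix C proves the lower bound in Theorem 3.3 and Corollary 3.4.
- Appendix D proves uniqueness and the upper bounds.

## A LENSES: PROOF OF THEOREM 3.1

Tensor norms are operator norms. The constants in $O(\cdot)$ depend only on the fixed parameters. They do not depend on the dimension, the number of lenses, the small number $\eta$, or the functions being realized. In a space form, the squared distance, Exp and Log are given by inner products and fixed scalar functions. Their derivatives therefore have dimension-free bounds on bounded regions away from the cut locus.

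### A.1 ONE LENS

Fix $\kappa\in(-\Lambda_-,\Lambda_+)$, a length $D>0$ with $\sqrt{\Lambda_+}D<\pi/2$, an angle $\vartheta\in(0,\pi/2]$, and a number $0<b<a_\kappa(D)-a_+(D)$. Let $(M_\kappa,g_0)$ be the simply connected space form of curvature $\kappa$ and dimension $N\ge3$, with distance $d_0$. We identify points with their normal coordinates $y\in\mathbb R^N$ at a base point $o$.

Let $z=Dv$ with $|v|=1$. Let $\Pi$ be a linear hyperplane making angle $\vartheta$ with $v$, and let $P$ be the orthogonal projector onto a subspace of $\Pi\cap v^\perp$. Set
$$\mathcal B=\{B=B^\top:-2bP\preceq B\preceq0\}.$$
An *$\eta$-profile* is a smooth function $\varphi$ on $\mathbb R^N$, supported in $\{|y|\le\eta\}$, whose Hessian is everywhere within $\eta$ of $\mathcal B$. It satisfies $\nabla\varphi=O(\eta)$ and $\varphi=O(\eta^2)$.

Write $(t,\theta)$ for polar coordinates about $z$, with $o=(D,\theta_0)$, and let $s=\mathrm{sn}_\kappa$.

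**Lemma A.1** *There are $t_0,t_1,C>0$ such that, for small $\eta$, every $\eta$-profile determines a smooth metric $g_\varphi$ and a smooth function $S$ on $\{|y|\le t_1\}$ with the following properties.*

*(a) The metric equals $g_0$ outside the tube $\mathcal T=\{t_0\le t\le D-t_0,\ \angle(\theta,\theta_0)\le C\eta\}$. Moreover, $\|g_\varphi-g_0\|_{C^1}=O(\eta)$ and $-\Lambda_-<\sec<\Lambda_+$.*

*(b) Each $y$ with $|y|\le t_1$ is joined to $z$ by a $g_\varphi$-geodesic of length $S(y)$ that stays within $O(\eta+|y|)$ of the segment $[z,o]$. The function $S^2-d_0^2(z,\cdot)$ equals $\varphi$ on $\Pi$, and its coordinate Hessian at $y$ is within $O(\eta+|y|)$ of $\mathcal B$.*

*(c) There is a bounded $O(1)$-Lipschitz map $\pi_\varphi:\mathcal T\to\Pi$ such that, if another $\eta$-profile $\varphi'$ agrees with $\varphi$ near $\pi_\varphi(y)$, then $g_{\varphi'}=g_\varphi$ near $y$.*

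*The construction commutes with isometries fixing $o$.*

*Proof.* **Step 1: the function $\omega$.** Choose $t_0<D/2$ and a smooth $K:[0,D+t_0]\to[\kappa,\Lambda_+)$ that equals $\kappa$ outside $(t_0,D-t_0)$. Let
$$J''+KJ=0,\qquad J(0)=0,\qquad J(D)=s(D).$$
By Sturm comparison, $J>0$ on $(0,D+t_0]$. Taking $K$ close to $\Lambda_+$ in $L^1[0,D]$ makes $DJ'(D)/J(D)$ close to $a_+(D)$. We fix $K$ so that this ratio is less than $a_\kappa(D)-b$.

The Wronskian $s'J-sJ'$ has derivative $(K-\kappa)sJ\ge0$. It vanishes for $t\le t_0$, and for $t\ge D-t_0$ it equals a constant $\lambda_*>b\,s(D)^2/D$. Define
$$\omega=\frac{s'J-sJ'}{\lambda_*},\qquad A(t)=\int_t^D\frac{\omega}{s^2}.$$
Since $(J/s)'=-\lambda_*\omega/s^2$, we obtain
$$\frac Js=1+\lambda_*A,\qquad K=\kappa+\frac{\omega'}{s^2}\,\frac{\lambda_*}{1+\lambda_*A}.\tag{6}$$
On $\mathcal I=[t_0/2,D+t_0]$, the numbers $1+\lambda A$ with $0\le\lambda\le\lambda_*$ are thus bounded below by a positive constant.

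**Step 2: Cauchy data.** Near $o$, the hypersurface $\Pi$ is a graph $t=t_\Pi(\theta)$ with bounded derivatives. Choose $t_1\le t_0/2$ so that this description covers $\Pi\cap\{|y|\le t_1\}$. Put
$$\sigma_0(\theta)=\sqrt{t_\Pi^2+\varphi}-t_\Pi,$$
where $\varphi$ is evaluated on the graph, and extend $\sigma_0$ by zero. It is supported in a cap of radius $C\eta$ about $\theta_0$, with $\sigma_0=O(\eta^2)$ and $\nabla\sigma_0=O(\eta)$. For functions of $\theta$, the symbol $\nabla$ refers to the unit sphere.

Identify the tangent spaces of the cap with $v^\perp$ by parallel transport. The differential of the graph map is then $s(D)I$, plus a term with values in $\mathbb Rv$, plus $O(\eta)$. Every $B\in\mathcal B$ annihilates $v$. Hence, for some $B=B(\theta)\in\mathcal B$,
$$\nabla^2\sigma_0=-Q+O(\eta),\qquad Q=-\frac{s(D)^2}{2D}B\big|_{v^\perp},\qquad0\preceq Q\preceq\lambda_*I.\tag{7}$$

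**Step 3: the eikonal equation.** We solve
$$\partial_t\sigma+\mathcal H(t,\sigma,|\nabla\sigma|^2)=0,\qquad\mathcal H(t,\sigma,q)=\frac{\omega(1+\omega'\sigma)\,q/s^2}{1+\sqrt{1-\omega^2q/s^2}},\tag{8}$$
with $\sigma(t_\Pi(\theta),\theta)=\sigma_0(\theta)$.

The initial gradient $p_0$ must satisfy $p_0-\mathcal H(t_\Pi,\sigma_0,|p_0|^2)\nabla t_\Pi=\nabla\sigma_0$. Since $\mathcal H=O(q)$, the contraction principle gives a smooth solution supported in the cap. It satisfies $p_0=\nabla\sigma_0+O(\eta^2)$, and differentiation gives $\nabla p_0=\nabla^2\sigma_0+O(\eta)$.

With $q=|p|^2$, the characteristic equations are
$$\dot\theta=2\mathcal H_qp,\qquad D_tp=-\mathcal H_\sigma p,\qquad\dot\sigma=2q\mathcal H_q-\mathcal H.$$
The pair $(\sigma,q)$ solves a closed planar system with equilibrium $(0,0)$, so it remains $O(\eta^2)$ on $\mathcal I$. The point $\theta$ moves along the great circle tangent to $p_0$. The characteristic starting at $\theta$ therefore has the form
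$$\theta_t=\exp_\theta(\mathsf a\,p_0),\qquad p_t=\mathsf b\,P_{\theta\to\theta_t}p_0,$$
where $P_{\theta\to\theta_t}$ is parallel transport. Here $\mathsf a$ and $\mathsf b$ are smooth functions of the four scalars $(t,t_\Pi,\sigma_0,|p_0|^2)$ and do not depend on $N$. At $(t,D,0,0)$ they equal $-A(t)$ and $1$, because $\mathcal H=\omega q/(2s^2)+O(q^2+|\sigma|q)$. Outside the cap, the characteristics are constant.

Differentiating in $\theta$, and using $p_0=O(\eta)$ and $t_\Pi-D=O(\eta)$, gives
$$D_\theta\theta_t=I+A(t)Q+O(\eta),\qquad D_\theta p_t=-Q+O(\eta).$$
By Step 1, the first matrix has a uniformly bounded inverse. Thus $\theta\mapsto\theta_t$ is a local diffeomorphism of a simply connected sphere, and hence a diffeomorphism. It preserves the cap, and its inverse is Lipschitz jointly in $t$ and $\theta$.

The method of characteristics now gives a smooth solution on $\mathcal I\times\mathbb S^{N-1}$ with
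$$\sigma,\ \partial_t\sigma=O(\eta^2),\qquad\nabla\sigma=O(\eta),\qquad\nabla^2\sigma=-Q(I+AQ)^{-1}+O(\eta),\tag{9}$$
where $Q$ is evaluated at the starting point of the characteristic.

**Step 4: curvature.** Define $g_\varphi$ and $S$ by (4), and write $h=1+\omega'\sigma$. Then $h=1$ outside $\mathcal T$, and $h-1$ and $dh$ are $O(\eta)$. This proves the support and $C^1$ claims.

The level spheres of $t$ have unit normal $\nu=\partial_t/h$ and are umbilic, with principal curvature $\mathsf k=s'/(hs)$. Let $Y,Y'$ be orthonormal vectors tangent to such a sphere, and let $\xi=sY$, a unit vector for the round metric. The Gauss, Codazzi and radial equations give
$$\sec(Y,Y')=s^{-2}-\mathsf k^2=\kappa+O(\eta),\qquad|\langle\mathrm{Rm}(Y,Y')Y,\nu\rangle|=|Y'\mathsf k|=O(\eta),$$
$$\sec(Y,\nu)=-\nu\mathsf k-\mathsf k^2-\frac{\nabla^2h(\xi,\xi)}{hs^2}=\kappa-\frac{\omega'}{s^2}\nabla^2\sigma(\xi,\xi)+O(\eta).$$
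Every tangent plane has an orthonormal basis of the form $Y,\ \nu\cos\beta+Y'\sin\beta$. By (9), its curvature is
$$\kappa+\cos^2\!\beta\;\frac{\omega'}{s^2}\,\langle Q(I+AQ)^{-1}\xi,\xi\rangle+O(\eta).$$
The function $\lambda\mapsto\lambda/(1+\lambda A)$ is increasing. By (6) and (7), the curvature therefore lies between $\kappa-O(\eta)$ and $K(t)+O(\eta)$. This proves (a).

**Step 5: distance and locality.** Equation (8) gives $\partial_tS=h\sqrt{1-\omega^2|\nabla\sigma|^2/s^2}$, so $\|\operatorname{grad}S\|=1$. The gradient lines of $S$ are therefore unit-speed geodesics. Along them $t$ increases and $d\theta/dt=O(\eta)$. For $t\le t_0$ they are radial and $S=t$. This proves the first claim of (b).

On $\{|y|\le t_1\}$ we have $S^2-t^2=2t\sigma+\sigma^2$, which equals $\varphi$ on $\Pi$. Differentiating (8) shows that $\nabla\partial_t\sigma$ and $\partial_t^2\sigma$ are $O(\eta)$. Since $A=O(|y|)$ on this ball, (9) shows that the Hessian of $S^2-t^2$ is $-2Ds(D)^{-2}Q+O(\eta+|y|)$, with $Q$ extended by zero on $\mathbb Rv$. By (7), this is $B+O(\eta+|y|)$.

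Finally, let $\pi_\varphi(y)\in\Pi$ be the starting point of the characteristic through $y$. It has norm $O(\eta)$ and is Lipschitz by Step 3. If two profiles agree near that point, their nearby characteristics coincide, and these fill a neighborhood of $y$. This proves (c). ∎

### A.2 MANY LENSES

Consider responses whose directions from $o$ make pairwise angles at least $\vartheta$. Some lie at distance $D$ and carry a lens. The others carry none and lie at a fixed distance less than $\pi/(2\sqrt{\Lambda_+})$. For these, put $S_i=d_0(z_i,\cdot)$.

Each tube stays at distance at least $t_0$ from $o$ and within $O(\eta)$ of its own segment. For small $\eta$, it is therefore separated by a positive constant from all other tubes and segments. Let $g$ equal the lens metric in each tube and $g_0$ elsewhere.

**Lemma A.2** *Fix a finite $\ell_0<\pi/\sqrt{\Lambda_+}$. After decreasing $t_1$, the following hold for small $\eta$.*

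*(a) The metric $g$ is complete and has the curvature and injectivity bounds of Assumption 2.1.*

*(b) $d(z_i,y)=S_i(y)$ for $|y|\le t_1$.*

*(c) Geodesics of $g$ and $g_0$ of length at most $\ell_0$, with the same initial velocity or the same endpoints, stay within $O(\eta)$ of each other. The corresponding logarithms differ by $O(\eta)$.*

*Proof.* Completeness and the curvature bounds follow from Lemma A.1(a). The two connections differ by $O(\eta)$. By Grönwall's inequality, a $g$-geodesic of bounded length $\ell$ stays within $O(\eta\ell)$ of the $g_0$-geodesic with the same initial velocity. The background exponential and logarithm are Lipschitz in the range of (c), because $\kappa<\Lambda_+$. This proves (c).

If $\Lambda_+=0$, the injectivity bound follows from the Cartan–Hadamard theorem. Otherwise there are no conjugate points before length $\pi/\sqrt{\Lambda_+}$. By Klingenberg's lemma, it remains to exclude geodesic loops of length $\ell\le2\pi/\sqrt{\Lambda_+}$. Since $\kappa<\Lambda_+$, the corresponding background geodesic has endpoints at distance at least $\ell/C$. For small $\eta$, the estimate above rules out such a loop. This proves (a).

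For small $t_1$, the geodesic from $z_i$ in Lemma A.1(b) misses all other tubes. So does the background segment from a response without a lens. Each is a $g$-geodesic shorter than the injectivity radius, and hence minimizes. This proves (b). ∎

### A.3 CUTOFF AND PROOF OF THE THEOREM

**Lemma A.3** *Given $C_0$ and small $\eta$, there are $\rho\in(0,\eta/3)$ and a smooth radial $\chi:\mathbb R^N\to[0,1]$, with $\chi=1$ on $\{|y|\le3\rho\}$ and $|y||\nabla\chi|\le\eta$, such that $\chi u$ is an $\eta$-profile whenever $u$ is smooth and*
$$u(0)=0,\qquad|\nabla u(0)|\le\rho,\qquad\operatorname{dist}(\nabla^2u(y),\mathcal B)\le C_0|y|\quad(|y|\le\eta).$$

*Proof.* Let $\chi_0$ decrease smoothly from one on $(-\infty,0]$ to zero on $[1,\infty)$. Set $3\rho=\eta'e^{-1/\eta'}$ and $\chi(y)=\chi_0(\eta'\log(|y|/3\rho))$. Then $\chi$ is supported in $\{|y|\le\eta'\}$, and $|y||\nabla\chi|+|y|^2\|\nabla^2\chi\|=O(\eta')$.

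For $|y|\ge3\rho$ we have $u=O(|y|^2)$ and $\nabla u=O(|y|)$. Hence $\nabla^2(\chi u)=\chi\nabla^2u+O(\eta')$. Since $\chi\mathcal B\subset\mathcal B$, it suffices to take $\eta'=\eta/C$. ∎

*Proof of Theorem 3.1.* Choose $\kappa\in(-\Lambda_-,\Lambda_+)$ with $a_\kappa(D)>\zeta$. Set $b=a_\kappa(D)-\delta$ and $\vartheta=\pi/2$. Write $y=(x,e)\in\mathbb R^n\times\mathbb R^m$, and let $P$ project onto the first factor. Take $z_i=D\mathbf e_i$ and $\Pi_i=\{e_i=0\}$.

The function $\tilde u_i(y)=D^2+u_i(x)-d_0^2((x,0),z_i)$ vanishes at zero and has gradient $\nabla u_i(0)$ there. Its Hessian is $(\nabla^2u_i-2a_\kappa(D)I)\oplus0+O(|y|)$. By Lemma A.3, $\chi\tilde u_i$ is a profile. Insert the corresponding lenses and apply Lemmas A.1(b) and A.2. The metric is unchanged near $o$, so the coordinates there are still normal. ∎

## B UNIVERSALITY: PROOF OF THEOREM 3.2

### B.1 THE BACKGROUND OBJECTIVE

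Since $\Theta<0$, we have $\Lambda_++\Lambda_->0$. By (5), we can choose $r'<r$ and $\kappa\in(-\Lambda_-,\Lambda_+)$ such that $D=2W_-r'$ and $D'=2W_+r'$ satisfy
$$W_+a_+(D)<W_-a_\kappa(D').\tag{10}$$

Use normal coordinates $y=(x,\tau,e)$ on $M_\kappa$. Let $\mathbf e_0$ span the $\tau$-axis, and let $\mathbf e_1,\dots,\mathbf e_k$ be the basis of the last factor. Put $c=Wr'\mathbf e_0$. Let $\Omega$ be a closed background ball about $c$ with radius $R'>R$ and $\sqrt{\Lambda_+}(R'+r)<\pi/2$.

First consider
$$f_{00}=W_+d_0^2(\cdot,D\mathbf e_0)-W_-d_0^2(\cdot,D'\mathbf e_0).$$
At a stationary point $y\in\Omega$, the two logarithms are positive multiples of each other, with lengths in the ratio $W_-:W_+$. Thus $D\mathbf e_0$ lies on the segment from $y$ to $D'\mathbf e_0$, and the lengths differ by $2r'$. This forces $y=o$.

The Hessian at $o$ equals $2$ along $\mathbf e_0$. In the orthogonal directions it equals
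$$2\big(W_+a_\kappa(D)-W_-a_\kappa(D')\big)=2W_+D\big(\mathrm{ct}_\kappa(D)-\mathrm{ct}_\kappa(D')\big)>0.$$
By compactness, $\|\operatorname{grad}f_{00}(y)\|\ge|y|/C$ on $\Omega$. Rotational symmetry about the axis reduces this estimate to two dimensions, so $C$ is dimension-free.

For a small angle $\vartheta>0$, take the responses
$$z_{i\pm}=D(\cos\vartheta\,\mathbf e_0\pm\sin\vartheta\,\mathbf e_i)\quad\text{with weight }\frac{W_+}{2k},\qquad z_0=D'\cos\vartheta\,\mathbf e_0\quad\text{with weight }-W_-.$$
Their directions make pairwise angles at least $\vartheta$. Let $f_0$ be their background objective. Its gradient vanishes at $o$, and $\operatorname{Hess}(f_0-f_{00})=O(\vartheta)$ on $\Omega$.

We can therefore fix $\vartheta$ and $c_0>0$ so that all responses are at background distance less than $r$ from $c$, inequality (10) holds with $D'\cos\vartheta$ in place of $D'$, and
$$\|\operatorname{grad}f_0(y)\|\ge c_0|y|\quad\text{on }\Omega,\qquad\nabla^2f_0(0)\succeq c_0I.\tag{11}$$
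The $x$-block of $\nabla^2f_0(0)$ is $2\mu_0I$, where
$$0<\mu_0=W_+a_\kappa(D)-W_-a_\kappa(D'\cos\vartheta)<W_+\big(a_\kappa(D)-a_+(D)\big).$$
The last inequality says that the lenses are strong enough to cancel this block.

### B.2 INSERTING THE FINITE SUM

Choose $b$ with $\mu_0/W_+<b<a_\kappa(D)-a_+(D)$. Then choose $0<\alpha\le\min\{1,c_0\}$ with $\alpha L\le2\min\{\mu_0,\,bW_+-\mu_0\}$. Let $P$ project onto the $x$-factor, and set
$$u_i(y)=\frac{\alpha\rho^2F_i(x/\rho)+f_0(0,\tau,0)-f_0(x,\tau,0)}{W_+}.$$
Since $f_0$ is even in $x$,
$$\nabla^2u_i=W_+^{-1}(\alpha\nabla^2F_i-2\mu_0I)\oplus0+O(|y|).$$
The leading term belongs to $\mathcal B$, and the error bound does not depend on $\rho$. Lemma A.3 therefore supplies $\rho$ and $\chi$ for which $\varphi_i=\chi u_i$ is an $\eta$-profile.

Give both $z_{i+}$ and $z_{i-}$ the lens with profile $\varphi_i$ and hyperplane $\{e_i=0\}$. For small $\eta$, Lemma A.2 gives an instance satisfying both assumptions, with $o$ in the interior of $\mathcal M_{\rm ex}\subset\Omega$. This construction uses admissibility but not coercivity.

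On $\{|y|\le t_1\}$, the objective is even in $e$, because the reflection $e\mapsto-e$ exchanges the paired lenses. On the slice $e=0$ of this ball,
$$f=(1-\chi)f_0+\chi\tilde f,\qquad\tilde f=\alpha\rho^2F(x/\rho)+f_0(0,\tau,0).\tag{12}$$
This proves (i).

### B.3 LOCATING THE STATIONARY POINTS

Matrices in $\mathcal B$ have zero $e$-block. By Lemma A.1(b) and (11), there is a constant $t_2\le t_1$ such that, for small $\eta$ and $|y|\le t_2$,
$$\nabla^2f_0\succeq\tfrac{c_0}2I,\qquad\nabla^2_{ee}f\succeq\tfrac{c_0}2I,\qquad\nabla^2f=O(1).$$

Let $y\in\mathcal M_{\rm ex}$ and $\varepsilon=\|\operatorname{grad}f(y)\|$. Lemma A.2(c) gives $\operatorname{grad}f=\operatorname{grad}f_0+O(\eta)$, where the second gradient is taken in the background. For small $\eta$, (11) thus shows that $\varepsilon<c_0t_2/2$ forces $|y|<t_2$.

Evenness and convexity in $e$ then give $|e|=O(\varepsilon)$. Hence the projected point $y'=(x,\tau,0)$ satisfies $|\nabla f(y')|=O(\varepsilon)$.

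Suppose $|y'|\ge2\rho$. Then $|\tilde f-f_0|=O(|y'|^2)$, so (12) and coercivity give, for small $\eta$,
$$\langle\nabla f(y'),y'\rangle\ge\tfrac\alpha2|y'|^2-\alpha\rho^2-O(\eta)|y'|^2\ge\tfrac\alpha8|y'|^2.$$
Now fix $\eta$, and with it $\rho$. If $\varepsilon$ is below a suitable constant, the last display is impossible. Thus $|y'|<2\rho$, where
$$\nabla f(y')=\big(\alpha\rho\nabla F(x/\rho),\ \partial_\tau f_0(0,\tau,0),\ 0\big),\qquad|\partial_\tau f_0(0,\tau,0)|\ge\tfrac{c_0}2|\tau|.$$
This proves (iii). It also proves (ii), since coercivity places all stationary points of $F$ in $\{|x|\le\sqrt2\}$. ∎

## C LOWER BOUNDS

### C.1 A CHAIN THAT FITS IN A BALL

We use flat gates and random frames as in Carmon et al. (2020) and Arjevani et al. (2023). Each hidden direction is spread over all components, following Peng et al. (2026).

Fix smooth functions $\psi,\phi,V$ on $\mathbb R$, with bounded first and second derivatives, as follows.

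- $\psi=0$ on $(-\infty,2]$, $\psi=1$ on $[3,\infty)$, and $0\le\psi'\le2$.
- $\phi(t)=t$ on $[-5,5]$, $|\phi|\le6$, and $0\le\phi'\le1$.
- $V=0$ on $[-1,1]$ and $V'\le0$ on $(-\infty,3]$. Moreover, $V'\le-200$ on $(-\infty,-2]\cup[2,3]$, and $V'\ge200$ on $[4,\infty)$.

Also fix a smooth convex $\Psi$ that vanishes on $(-\infty,0]$ and satisfies $\Psi''\le1$ and $\Psi'(t)\ge t-1$.

The variables are $p,q,s\in\mathbb R^{n_0}$. In these three spaces take orthonormal families $(\mathbf p_j)$, $(\mathbf q_j)$ and $(\mathbf s_{ij})$, with $1\le i\le k$ and $1\le j\le T$. Write $p_j,q_j,s_{ij}$ for the corresponding coordinates, and set
$$\mathbf s_j=k^{-1/2}\sum_i\mathbf s_{ij},\qquad s_j=\langle s,\mathbf s_j\rangle,\qquad\beta_j=\psi(p_{j-1})-\psi(p_j),\qquad\Gamma(s)=1-\psi(|s|-3).$$
We use the conventions $\psi(p_0)=1$ and $\psi(p_{T+1})=0$. For a small absolute constant $\mu>0$, define
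$$\begin{aligned}H_i={}&\sum_{j=1}^T\Big[V(p_j)-\psi(p_{j+1})\phi(p_j)-4\beta_j\phi(q_j)-4\mu\sqrt k\,\psi(q_j)\phi(s_{ij})-\mu^2\Gamma(s)\psi(s_j)\phi(p_j)\Big]\\&+\tfrac12|q|^2+\tfrac\mu2|s|^2+\Psi\big(|p|-8\sqrt T\big)+\sqrt k\,\Psi\big(|(q,s)|-8\big),\end{aligned}\tag{13}$$
and let $H=k^{-1}\sum_iH_i$.

The first unfinished index $j$ raises $q_j$. This pulls $s$ toward $\mathbf s_j$, which in turn raises $p_j$. Once $p_j$ has risen, $q_j$ and $s_j$ return to zero.

**Lemma C.1** *If $|\nabla H|\le\mu^2/10$, then $p_T>3$.*

*Proof.* The two $\Psi$-terms have gradients $\nu p$ and $\nu'(q,s)$ for some $\nu,\nu'\ge0$. We have
$$\partial_{p_j}H=V'(p_j)+\nu p_j-\big[\psi(p_{j+1})+\mu^2\Gamma(s)\psi(s_j)\big]\phi'(p_j)-\psi'(p_j)\Xi_j,\qquad|\Xi_j|\le54.$$
The last two terms total at most $110$ in absolute value. Hence $-2<p_j<4$ for all $j$.

If $\nu>0$, then $|p|>8\sqrt T$. The component $p^\perp$ orthogonal to all $\mathbf p_j$ then has norm at least $|p|/2$. The corresponding component of $\nabla H$ is $\nu p^\perp$. In all cases, therefore, $\nu|p|\le\mu^2/5$.

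It follows that no $p_j$ lies in $[2,3]$. Call $j$ *finished* if $p_j>3$ and *unfinished* if $|p_j|<2$. For unfinished $j$, the formula above gives
$$\psi(p_{j+1})+\mu^2\Gamma(s)\psi(s_j)\le\tfrac3{10}\mu^2.\tag{14}$$
Thus the finished indices form an initial segment.

Suppose $T$ is unfinished, and let $j$ be the first unfinished index. Then $\beta_j=1$ and $\beta_l=0$ for $l\ne j$. On the support of $\Gamma$, at most nine of the $s_l$ are at least $2$. The $s$-gradient of $\Gamma\sum_l\psi(s_l)\phi(p_l)$ is therefore $O(1)$, and
$$(1+\nu'/\mu)\,s=4k^{-1/2}\sum_{i,l}\psi(q_l)\phi'(s_{il})\,\mathbf s_{il}+O(\mu).$$
For small $\mu$, this gives $\sum_is_{il}^2\le25$ for every $l$. Hence $|s_l|\le5$, and all $s_{il}$ lie where $\phi$ is the identity. The gradient conditions become
$$(1+\nu'/\mu)\,s=4\sum_l\psi(q_l)\mathbf s_l+O(\mu),$$
$$(1+\nu')\,q=4\phi'(q_j)\mathbf q_j+4\mu\sum_l\psi'(q_l)s_l\,\mathbf q_l+O(\mu^2).$$

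The second equation gives $q_l=O(\mu)$ for $l\ne j$, so only $l=j$ contributes to either sum. Consequently $|q|$ and $|s|$ are at most $4+O(\mu)$, and $\nu'=0$. Then $q_j=4+O(\mu)$ and $s=4\mathbf s_j+O(\mu)$. This gives $\Gamma(s)\psi(s_j)=1$, contradicting (14). ∎

We next rescale. Write $H_i=H^\circ(p,q,s)+\sqrt k\,G_i(q,s)$, where the second part collects the terms of (13) with the factor $\sqrt k$. Both $H^\circ$ and $G_i$ have Hessians bounded by an absolute constant. Indeed, the chain terms without $\Gamma$ couple each orthonormal coordinate to boundedly many others. Near any point, at most nine terms with $\Gamma$ are nonzero. The remaining terms are radial with bounded Hessians.

In the average $H$, the bracketed sum contributes at least $-C\sqrt T\,|(p,q,s)|$ to the radial derivative $\langle\nabla H,(p,q,s)\rangle$. For its fourth term, use $|q_l\psi'(q_l)|\le6$, $|\phi(t)|\le|t|$ and $k^{-1/2}\sum_{i,l}|s_{il}|\le\sqrt T|s|$. The other terms have total gradient $O(\sqrt T)$. Adding the penalties gives an absolute constant $C_1\ge16$ with
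$$\langle\nabla H,(p,q,s)\rangle\ge\tfrac12\big(|p|^2+\sqrt k\,|(q,s)|^2\big)-C_1(T+\sqrt k).$$

Assume $T\ge\sqrt k$, and set
$$\lambda=(2C_1T)^{-1/2},\qquad x=\lambda\,(p,\ k^{1/4}q,\ k^{1/4}s),\qquad F_i(x)=\lambda^2H_i(p,q,s).$$
Since $H_i(0)=0$ and $|\nabla H_i(0)|=4$, this family is coercive and $L$-admissible for an absolute $L$. Also $|\nabla F|\ge\lambda k^{-1/4}|\nabla H|$. Lemma C.1 gives an absolute $c_1>0$ such that
$$|\nabla F(x)|\le c_1(T\sqrt k)^{-1/2}\quad\Longrightarrow\quad p_T>3.\tag{15}$$

### C.2 THE LOWER BOUND IN THEOREM 3.3(ii)

For a small constant $c_2>0$, take
$$k=\min\big\{\lfloor(m-1)/2\rfloor,\ \lfloor c_2\varepsilon^{-2}\rfloor\big\},\qquad T=\big\lceil c_2\varepsilon^{-2}/\sqrt k\big\rceil\ge\sqrt k.$$
Draw the three orthonormal families independently and uniformly, and apply the construction of Appendix B. Split $z_0$ into $m-2k$ copies to obtain $m$ responses. The smooth manifold, center, responses and weights do not depend on the random families. By Theorem 3.2(iii) and (15), every $\varepsilon$-stationary point $(x,\tau,e)$ has $|x|\le2\rho$ and $p_T>3$, where $p_T$ is evaluated at $x/\rho$.

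Fix the algorithm's random seed. We simulate its queries while revealing the random vectors gradually.

**Each query meets few lenses.** Apply Lemma A.2 with some $\ell_0>2R$, with $\eta$ chosen small accordingly. If two queried points have background distance greater than $(2R+\ell_0)/2$, the answer is "too far" for all our metrics. For every other query, the relevant geodesic is shorter than the injectivity radius. It lies within $O(\eta)$ of a background segment of length at most $\ell_0$ determined by the query alone.

The tubes are uniformly separated, so at most $C_2$ of them meet this neighborhood. Thus the query determines a set $I$ of at most $C_2$ indices, and its answer depends only on the lenses built from $F_i$ with $i\in I$.

**Truncation.** Let $H_i^{(j)}$ be obtained by setting $p_l=0$ for $l\ge j$ and $q_l=0$ for $l>j$ inside the bracketed sum in (13). The rescaled functions $F_i^{(j)}$ are admissible with the same $L$. The function $F_i^{(j)}$ depends only on the vectors of levels $l<j$, on $\mathbf q_j$, and on $\mathbf s_{ij}$. Moreover, $H_i=H_i^{(j)}$ wherever
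$$|p_l|<1\ \ (l\ge j),\qquad|q_l|<1\ \ (l>j),\qquad\Gamma(s)\psi(s_l)=0\ \ (l\ge j).\tag{16}$$

**Simulation.** Run $T$ stages, each with $\lfloor k/(16C_2)\rfloor$ queries. At the start of stage $j$, reveal $\mathbf q_j$ and all vectors of earlier levels. For a query with index set $I$, reveal $\mathbf s_{ij}$ for $i\in I$. Answer using the metric $\tilde g$ that has lenses only for $i\in I$, built from $F_i^{(j)}$. This answer depends only on revealed vectors, and $\mathbf p_T$ is never revealed.

Let $\mathcal U$ be the open set of $(p,q,s)$ on which every unrevealed coordinate has absolute value less than $1/(4\sqrt k)$. At most $k/16$ of the vectors $\mathbf s_{ij}$ are revealed during stage $j$. On $\mathcal U$, Cauchy–Schwarz therefore gives $|s_l|\le|s|/4+1/4$ for $l\ge j$. Since $\Gamma=0$ for $|s|\ge6$, condition (16) holds on $\mathcal U$.

Define the *trace* of a query as follows. Intersect its $\tilde g$-geodesic with the tubes indexed by $I$, and apply the maps $\pi_\varphi$ of Lemma A.1(c). Then express the resulting points $x/\rho$ in the variables $(p,q,s)$.

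If the trace lies in $\mathcal U$, the true and truncated profiles agree near all these points. By Lemma A.1(c), $g=\tilde g$ near the geodesic. It is therefore also a $g$-geodesic of the same length, and it minimizes because it is shorter than the injectivity radius. The simulated answer is then the true answer.

**Probability.** Each trace is a union of at most $2C_2$ Lipschitz images of subsets of a bounded interval. It has a $1/(8\sqrt k)$-net whose cardinality and norms are bounded polynomially in $k$ and $T$, independently of $n_0$.

Condition on the vectors revealed so far. The trace is then fixed. Each unrevealed vector is uniform on the unit sphere of a subspace of dimension at least $n_0-kT$, because every decision to reveal a vector used only previously revealed ones. Its inner product with a fixed point $\xi$ therefore has second moment at most $|\xi|^2/(n_0-kT)$.

Apply Chebyshev's inequality and a union bound over queries, net points and unrevealed vectors. Include the simulated output as one more point if it satisfies $|x|\le2\rho$. For $n_0$ a sufficiently large polynomial in $k$ and $T$, with probability at least $2/3$ all traces lie in their sets $\mathcal U$, and the output has $|x|>2\rho$ or $|p_T|<1$.

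On this event, the true and simulated runs coincide and the output is not $\varepsilon$-stationary. Averaging over the seed gives an instance on which the algorithm succeeds with probability at most $1/3$. Thus
$$\mathrm{Comp}(m,\varepsilon)>T\left\lfloor\frac k{16C_2}\right\rfloor\ge\frac{\min\{\sqrt m,\varepsilon^{-1}\}}{C\varepsilon^2}$$
for large $m$ and small $\varepsilon$. ∎

### C.3 PROOF OF COROLLARY 3.4

Minimizers of $f$ are stationary. By Theorem 3.2(i) and (ii), they correspond exactly to minimizers of $F$. Take $k=1$.

(i) Choose a smooth, compactly supported $E\ge0$ whose zero set in the closed unit ball is $Z$. Fix a smooth $\Psi_1\ge0$ on $[0,\infty)$ that vanishes exactly on $[0,1]$, has bounded second derivative, and satisfies $t\Psi_1'(t)\ge t^2/2-3/4$. For small $\gamma>0$, the function
$$F(x)=\Psi_1(|x|)+\gamma\big(E(x)-E(0)\big)$$
is coercive and admissible with an absolute $L$. Its minimizer set is $Z$.

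(ii) Let $\mathbf u$ be a uniform unit vector in $\mathbb R^{N-2}$, and set
$$F(x)=\tfrac12|x|^2-\tfrac19\psi(9\langle\mathbf u,x\rangle).$$
This function is coercive and admissible with an absolute $L$. Since $F(\mathbf u/3)<0$, every minimizer satisfies $\langle\mathbf u,x\rangle>2/9$.

Answer all queries using the metric built from $|x|^2/2$. The traces, now expressed in the variable $x/\rho$, are independent of $\mathbf u$. Each lies in a ball of bounded radius and has a $1/18$-net of bounded size. By concentration on the sphere, a given trace meets the half-space $\{\langle\mathbf u,\cdot\rangle\ge1/9\}$ with probability at most $Ce^{-N/C}$. The same bound holds for the output.

After enlarging $C$, a union bound over fewer than $e^{N/C}$ queries shows that, with probability at least $2/3$, the simulation is exact and the output avoids this half-space. The output is then at distance greater than $1/C$ from every minimizer. ∎

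## D UNIQUENESS AND UPPER BOUNDS

### D.1 THE HESSIAN BELOW THE THRESHOLD

We bound the Hessian only near stationary points, as Buss & Fillmore (2001) and Afsari (2011) do for positive weights.

**Lemma D.1** *Under the hypotheses of Theorem 3.3(i), there are constants $\varepsilon_0,\mu>0$ such that $\operatorname{Hess}f(y)\succeq\mu I$ whenever $y\in\mathcal M_{\rm ex}$ and $\|\operatorname{grad}f(y)\|\le\varepsilon_0$.*

*Proof.* Put $\varepsilon=\|\operatorname{grad}f(y)\|$, $t=d(c,y)$, $d_i=d(y,z_i)$, $t_*=Wr$ and $\theta=W_-/W_+$. By (3), $t\le t_*+\varepsilon/2$.

If $\Lambda_+=0$, then (2) gives $\operatorname{Hess}f\succeq2\big(W_+-W_-a_-(2W_+r+\varepsilon/2)\big)I$. The claim follows from $\Theta>0$.

Otherwise, rescale so that $\Lambda_+=1$. Hinge comparison at $y$ gives $\cos r\le\cos t\cos d_i+\varrho_i\sin t\,(\sin d_i)/d_i$, or equivalently
$$a_+(d_i)\cos t+\varrho_i\sin t\ge\frac{d_i}{\sin d_i}\cos r.$$
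Replacing both $d_i$ and $\varrho_i$ by $t-r$ turns this into an identity. If $d_i\ge|t-r|$, subtracting that identity gives
$$a_+(d_i)\ge a_+(t-r)-(\varrho_i-t+r)\tan t.$$
If $d_i<|t-r|$, the same inequality follows from monotonicity of $a_+$ and (3).

By (3), the weighted mean of $\varrho_i-t+r$ over the positive responses is at most
$$\theta(t+r)-(t-r)+\varepsilon/2=(1-\theta)(t_*-t)+\varepsilon/2.$$
Together with (2), this gives
$$\frac{\operatorname{Hess}f(y)}{2W_+}\succeq\big[a_+(t-r)-(1-\theta)(t_*-t)\tan t-\theta a_-(t+r)-O(\varepsilon)\big]I.$$
By continuity, it suffices to prove that
$$G(t)=a_+(t-r)-(1-\theta)(t_*-t)\tan t_*-\theta a_-(t+r)$$
is positive on $[0,t_*]$. Since $a_+$ is concave and $a_-$ is convex, $G$ is concave. We check the endpoints.

At the right endpoint, $G(t_*)=2W_-r\,\Theta>0$. In particular, $\theta a_-(2W_+r)<1$. Since $r/(2W_+r)=(1-\theta)/2$, convexity gives $\theta a_-(r)\le\theta+(1-\theta)^2/2$.

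Let $v=(1+\theta)/2\in[1/2,1]$. The hypothesis $2W_+r\le\pi/4$ gives
$$t_*\le\frac{\pi v}4,\qquad\tan t_*\le v,\qquad a_+(r)\ge\cos r\ge1-\frac{\pi^2}{128}(1-\theta).$$
Therefore
$$G(0)\ge(1-\theta)\Big(v-\frac{\pi v^2}4-\frac{\pi^2}{128}\Big)>0.1\,(1-\theta)>0.\qquad∎$$

### D.2 FEASIBLE STEPS

Set $G_0=2W(R+r)$ and $L_0=2Wa_-(R+r)$. These bound the gradient and Hessian of $f$ on $\mathcal M_{\rm ex}$. With $t=d(c,y)$, (3) shows that $\operatorname{grad}f(y)$ belongs to the closed convex set
$$\mathcal C_y=\big\{v\in T_y\mathcal M:\ \|v\|\le G_0,\ \langle v,-\operatorname{Log}_yc\rangle\ge2t(t-Wr)\big\}.$$
For $v\in\mathcal C_y$ and a small step size $\gamma$, Hessian comparison gives
$$d^2\big(c,\operatorname{Exp}_y(-\gamma v)\big)\le t^2-4\gamma t(t-Wr)+C\gamma^2.$$
For $\gamma\le1/4$, the right side increases with $t$. At $t=R$ it is at most $R^2$ for all sufficiently small $\gamma$, because $R>Wr$. Fix such a constant $\gamma\le1/(2L_0)$. Steps with $v\in\mathcal C_y$ then remain in $\mathcal M_{\rm ex}$.

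### D.3 PROOF OF THEOREM 3.3(i)

The search ball is diffeomorphic to a closed disc, and the gradient points outward on its boundary. By Lemma D.1, every zero of the gradient is nondegenerate with index $+1$. The Poincaré–Hopf theorem gives exactly one zero $y^\star$, which must be the minimizer.

Suppose $\|\operatorname{grad}f(y)\|\le\varepsilon_0$. The negative gradient flow from $y$ stays in the ball, and its gradient norm decays exponentially at rate at least $\mu$. Hence $d(y,y^\star)\le\|\operatorname{grad}f(y)\|/\mu$.

The oscillation of $f$ is at most $2RG_0$. Gradient descent from $c$ with step $\gamma$ therefore reaches gradient norm at most $\varepsilon_0/2$ in $O(1)$ steps. Along each later step the gradient norm stays below $\varepsilon_0$, so $\mu I\preceq\operatorname{Hess}f\preceq L_0I$. Integrating the Hessian shows that each such step multiplies the gradient norm by at most $1-\gamma\mu$. Each step uses $m+1$ queries. ∎

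### D.4 THE UPPER BOUND IN THEOREM 3.3(ii)

We follow the PAGE analysis of Li et al. (2021). Sample $i$ with probability $|w_i|/W$. The vector $-2W\operatorname{sign}(w_i)\operatorname{Log}_yz_i$ is an unbiased gradient estimate. It has norm at most $G_0$ and is $L_0$-Lipschitz under parallel transport.

Let $B=\min\{m,\lceil20G_0^2/\varepsilon^2\rceil\}$ and $b=\lceil\sqrt B\rceil$. A *refresh* computes the full gradient if $B=m$, and averages $B$ samples otherwise. Its mean squared error is at most $\varepsilon^2/20$.

Start at $y_0=c$ with a refresh, and iterate $y_{j+1}=\operatorname{Exp}_{y_j}(-\gamma v_j)$. At each new point, refresh with probability $1/b$. Otherwise, transport $v_j$ and add the average of $b$ sampled gradient differences. Project every estimate onto $\mathcal C_{y_j}$. This keeps the iterates feasible and cannot increase the error $e_j=v_j-\operatorname{grad}f(y_j)$. Hence
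$$\mathbb E\|e_{j+1}\|^2\le\Big(1-\frac1b\Big)\mathbb E\|e_j\|^2+\frac{L_0^2\gamma^2}b\,\mathbb E\|v_j\|^2+\frac{\varepsilon^2}{20b}.$$
Smoothness gives
$$f(y_{j+1})\le f(y_j)-\frac\gamma2\Big(\|\operatorname{grad}f(y_j)\|^2+(1-L_0\gamma)\|v_j\|^2-\|e_j\|^2\Big).$$
Summing both inequalities and using $L_0\gamma\le1/2$, we obtain
$$\frac1K\sum_{j<K}\mathbb E\|\operatorname{grad}f(y_j)\|^2\le\frac{4RG_0}{\gamma K}+\Big(1+\frac bK\Big)\frac{\varepsilon^2}{20}.$$

For $K=\lceil C\varepsilon^{-2}\rceil\ge b$, the right side is at most $\varepsilon^2/6$. A uniformly chosen iterate is then $\varepsilon$-stationary with probability at least $5/6$. The expected number of queries is
$$O(B+Kb)=O\big(\min\{\sqrt m,\varepsilon^{-1}\}\,\varepsilon^{-2}\big).$$
Stopping at six times this bound loses probability at most $1/6$, which leaves success probability at least $2/3$. ∎
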